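# Dimension-Optimal Last-Iterate Guarantees for Online Reinforcement Learning in Linear and Kernel Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning should end with one policy that is both good and feasible. We show that in a $d$-dimensional linear constrained MDP with horizon $H$ and $I$ constraints, $\widetilde O((I+1)dH^8/\epsilon^2)$ online episodes and polynomial time suffice to find a single log-linear policy that is $\epsilon$-optimal and $\epsilon$-feasible. The number of actions $A$ enters only through logarithms, and there is no Slater condition or actor approximation error. The bound is optimal in both $d$ and $\epsilon$. To our knowledge, earlier online bounds are at least quadratic in $d$, even without constraints. The main tool is a multiplicative on-policy update that completes exploration in $\lceil H\log A\rceil$ steps, whatever the dimension and accuracy. Without constraints, it gives regret $\widetilde O(H^4\sqrt{dK})$ over $K$ episodes. For kernel MDPs with continuous actions and information gain $\gamma_K$, it gives regret of order $\sqrt{\gamma_KK}$. This answers the question of Vakili (COLT 2024) on the growth of regret with $K$, for initial states fixed in advance.

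## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximises reward while keeping several expected utilities above given thresholds (Altman, 1999). Primal-dual methods usually certify a mixture of the policies seen in training, although only one policy will be deployed. Last-iterate guarantees address this mismatch (Ding et al., 2023; Müller et al., 2024).

Tran et al. (2026) recently proved such guarantees for online learning with function approximation. For linear CMDPs they need $\widetilde O(d^3\epsilon^{-6})$ off-policy or $\widetilde O(d^3\epsilon^{-10})$ on-policy episodes. They assume strict feasibility, and their error has a floor because a log-linear actor cannot represent clipped optimistic critics. They leave continuous actions and neural models open.

Behind these limitations lies a problem that also arises without constraints. A linear bandit with $A$ actions has regret $\widetilde O(\sqrt{dK})$ (Auer, 2002; Chu et al., 2011), and a kernel bandit has regret $\widetilde O(\sqrt{\gamma_KK})$ (Valko et al., 2013). For MDPs, the best general bounds scale as $d\sqrt K$ (He et al., 2023; Agarwal et al., 2023) and at least $\gamma_K\sqrt K$ (Yang et al., 2020). The latter is vacuous for ReLU neural tangent kernels. Vakili (2024) posed the kernel case as an open problem.

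The extra factor is the cost of reusing data: regression targets depend on the samples, so confidence bounds must hold over a whole function class. Fresh data at every policy update avoid this cost. However, standard methods make a number of updates that grows polynomially in $d$ or in $1/\epsilon$.

Our central idea is to explore with very few updates. We evaluate the uncertainty of the current policy on its own data and reweight each action in proportion to this value. The *geometric mean* of the resulting critics then nearly dominates the uncertainty of every policy.

**Contributions.** We ask whether *a single deployable policy can be learned in a structured CMDP with the same dependence on dimension and accuracy as in a bandit*. We show that it can.

*First*, we prove a master theorem for any regression oracle with pointwise confidence intervals. After $\lceil H\log A\rceil$ on-policy updates, the data cover every policy (Theorem 1).

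*Second*, for linear CMDPs we obtain one exactly log-linear policy from a number of episodes that is nearly linear in $d$ and quadratic in $1/\epsilon$, with no burn-in term. Without constraints, the policy played in *every* episode $k$ is $\widetilde O(H^4\sqrt{d/k})$-optimal (Theorem 5).

*Third*, we extend both results to continuous actions and to all kernels that are Hölder continuous in the action, including neural tangent kernels (Theorem 6).

Appendix A discusses earlier work and credits the ideas we use.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\mathrm{Trunc}_{[a,b]}$ denote projection onto $[a,b]$. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, including $A$, but nothing depending on the number of states. All functions are taken to be measurable.

**Episodic CMDPs.** The state space $\mathcal S$ is arbitrary. Until Section 5, the action set $\mathcal A$ has size $2\le A<\infty$. Episodes have $H$ stages and start at a fixed state $s_1$, except in Theorem 4. The vector $u_h=(u_{0,h},\dots,u_{I,h})$ collects the mean reward $u_{0,h}$ and the $I$ mean utilities, all with values in $[0,1]$.

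Playing the *input* $x=(s,a)$ at stage $h$ produces an *outcome* $(y,s')$ whose law depends only on $(h,x)$. Here $s'\sim P_h(\cdot\mid x)$, and each $y_i-u_{i,h}(x)$ is centred and 1-sub-Gaussian. For $\mu\in\mathbb R^{I+1}$ and $g:\mathcal S\to\mathbb R$, define the backup
$$\mathbb B_h[\mu,g]=\mu^\top u_h+P_hg,\qquad (P_hg)(x)=\mathbb E_{s'\sim P_h(\cdot\mid x)}\,g(s').$$

Policies are Markov and may be stochastic. Let $V_i^\pi=\mathbb E_\pi\sum_hu_{i,h}(s_h,a_h)$ and $\mathbf V^\pi=(V_0^\pi,\dots,V_I^\pi)$. Given thresholds $c_i\in[0,H]$ that some policy meets, put
$$V^\star=\sup\{V_0^\pi:\ V_i^\pi\ge c_i\text{ for all }i\in[I]\}.$$
A policy is an *$\epsilon$-solution* if $V_0^\pi\ge V^\star-\epsilon$ and $V_i^\pi\ge c_i-\epsilon$ for all $i\in[I]$. Throughout, $\epsilon,\delta\in(0,1)$.

**Coverability.** Let $C_{\rm cov}\ge1$ be a known number such that, for each initial state, there are probability measures $\rho_h$ with
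$$\mathbb P_\pi(s_h\in Z)\le C_{\rm cov}\,\rho_h(Z)\qquad\text{for all }\pi,h,Z$$
(Xie et al., 2023). This is no restriction: the state laws of the uniform policy give $C_{\rm cov}=A^H$, and only $\log C_{\rm cov}$ enters our bounds.

For sets $\mathcal Z_h\subseteq\mathcal S$, write $\zeta(\mathcal Z)=C_{\rm cov}\sum_h\rho_h(\mathcal Z_h)$. Every policy satisfies $\sum_h\mathbb P_\pi(s_h\in\mathcal Z_h)\le\zeta(\mathcal Z)$.

## 3 Master Algorithm and Analysis

This section states the method in terms of a regression oracle, which Sections 4 and 5 instantiate. The proofs are in Appendix C.

**Regression oracle.** Given a dataset $\mathcal D$ of transitions $(x,y,s')$, the oracle fits the labels $\mu^\top y+g(s')$ and returns a function $\mathrm{Fit}_{\mathcal D}[\mu,g]$ on $\mathcal S\times\mathcal A$. It also returns a width function $\sigma_{\mathcal D}\ge0$ that depends only on the multiset of inputs.

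**Assumption 1 (Regression oracle).**

1. **Pointwise confidence.** Fix $h$, the inputs of $\mathcal D$, a query $x$, a number $\iota\ge1$, and $(\mu,g)$ with $\|\mu\|_1+\|g\|_\infty\le M$. If the outcomes are independent stage-$h$ draws, then with probability at least $1-2e^{-\iota}$,
$$\big|\mathrm{Fit}_{\mathcal D}[\mu,g](x)-\mathbb B_h[\mu,g](x)\big|\le M\sqrt\iota\,\sigma_{\mathcal D}(x).$$
2. **Shrinking widths.** Adding inputs never increases the width. There is a nondecreasing sequence $\Gamma_n\ge1$ such that all $x_1,\dots,x_n$ satisfy
$$\sum_{j=1}^n\min\{1,\sigma_{\{x_1,\dots,x_{j-1}\}}(x_j)^2\}\le\Gamma_n.$$
3. **Linearity.** For fixed inputs, the fit is a linear function of the labels.

The first condition concerns one target and one query under a fixed design. The third is used only in Theorem 2.

**Master algorithm.** Set $T=\lceil H\log A\rceil$. A policy is *active* if it is supported on given nonempty sets $\mathcal A_h(s)\subseteq\mathcal A$, which equal $\mathcal A$ by default.

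> **Algorithm 1: Multiplicative exploration**
>
> **Input:** batch size $n$, confidence parameter $\iota$, active sets.
>
> Let $\pi_h^1(\cdot\mid s)$ be uniform on $\mathcal A_h(s)$. For $t=1,\dots,T$:
>
> 1. **Collect.** For each $h$, run $\pi^t$ for $2n$ new episodes and keep only their stage-$h$ transitions. Half form the *open* batch $\mathcal D_h^t$ and half the *sealed* batch $\mathcal E_h^t$. Put $\sigma_h^t=\max\{\sigma_{\mathcal D_h^t},\sigma_{\mathcal E_h^t}\}$.
> 2. **Evaluate.** Set $W_{H+1}^t=0$ and, for $h=H,\dots,1$,
> $$G_h^t=\mathrm{Trunc}_{[1/n,1]}\big(\mathrm{Fit}_{\mathcal D_h^t}[0,W_{h+1}^t]+2\sqrt\iota\,\sigma_h^t\big),\qquad W_h^t(s)=\sum_a\pi_h^t(a\mid s)G_h^t(s,a).$$
> 3. **Update.** Set $\pi_h^{t+1}(a\mid s)=\pi_h^t(a\mid s)\,G_h^t(s,a)/W_h^t(s)$.
>
> **Output:** $\mathcal E_h=\bigcup_t\mathcal E_h^t$ and $w_h=\min\{1,\sqrt\iota\,\sigma_{\mathcal E_h}\}$ for $h\in[H]$.

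The algorithm uses $2HTn$ episodes. It reads the sealed inputs but never the sealed outcomes.

To measure the remaining uncertainty, imagine that a trajectory escapes at stage $h$ with probability $w_h(s_h,a_h)$. The largest escape probability is
$$U(w)=\max_{\pi\text{ active}}\mathbb E_\pi\Big[1-\prod_{h=1}^H\big(1-w_h(s_h,a_h)\big)\Big].$$
The next deterministic inequality bounds this maximum using only evaluations of the policies played.

**Proposition 1 (Geometric-mean inequality).** Suppose that
$$G_h^t(s,a)\ge w_h(s,a)+\big(1-w_h(s,a)\big)(P_hW_{h+1}^t)(s,a)\tag{1}$$
for all $t$, $h$, $s\notin\mathcal Z_h$ and active $a$. Then
$$U(w)\le A^{H/T}\Big(\prod_{t=1}^TW_1^t(s_1)\Big)^{1/T}+\zeta(\mathcal Z).$$

Our choice of $T$ makes the prefactor at most $e$. Each $W_1^t(s_1)$ is small because a policy is covered by its own data.

**Theorem 1 (Coverage).** Let $n\ge2$, $\iota\ge\log(8AHTC_{\rm cov}n/\delta)$ and $\bar\Gamma_n=\Gamma_n+\log(8HT/\delta)$. Under Assumption 1, with probability at least $1-\delta/2$,
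$$U(w)+\frac1n\le\kappa:=24H\sqrt{\frac{\iota\,\bar\Gamma_n}{n}}.$$

**A single actor.** We now turn the sealed data into one policy. Put
$$\alpha=\frac\epsilon{12},\qquad\tau=\frac{\alpha}{H\log A},\qquad m=\Big\lceil\frac{8H^3}{\alpha\tau}\Big\rceil,\qquad\eta=\frac1m.$$
Let $\Lambda$ be the set of probability vectors in $\mathbb R^{I+1}$ whose entries are multiples of $\eta$. Two of them are *neighbours* if one is obtained from the other by moving mass $\eta$ between two coordinates.

Write $\mathrm{smax}(q)=\tau\log(A^{-1}\sum_ae^{q(a)/\tau})$ and $\bar w_h(s)=\max_aw_h(s,a)$. Starting from $V_{H+1}^\lambda=0$, define
$$\begin{aligned}Q_h^\lambda&=\mathrm{Fit}_{\mathcal E_h}[\lambda,V_{h+1}^\lambda],\\ V_h^\lambda(s)&=\big(1-\bar w_h(s)\big)\,\mathrm{smax}\big(Q_h^\lambda(s,\cdot)\big),\\ \pi_h^\lambda(a\mid s)&\propto\exp\big(Q_h^\lambda(s,a)/\tau\big).\end{aligned}\tag{2}$$
Let $F(\lambda)=V_1^\lambda(s_1)$. The logits of $\pi^\lambda$ contain neither a bonus nor a truncation. Stability comes from the factor $1-\bar w_h(s)$, which does not depend on the action.

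> **Algorithm 2: Regularised dual search**
>
> Run Algorithm 1 with all actions active, and pick any $\lambda\in\Lambda$. For $c_0=H,H-\alpha,H-2\alpha,\dots$:
>
> 1. Let $L(\lambda)=F(\lambda)-\sum_{i=0}^I\lambda_ic_i$.
> 2. While some neighbour $\lambda'$ has $L(\lambda')<L(\lambda)-\alpha\eta$, set $\lambda\leftarrow\lambda'$.
> 3. If $L(\lambda)\ge-3\alpha$ or $c_0\le0$, return the last iterate $\pi^\lambda$.

**Theorem 2 (Last iterate under constraints).** Suppose Assumption 1 holds and
$$\iota=\log\frac{32AHTC_{\rm cov}n}{\delta}+2I\log(m+1),\qquad n\ge\frac{288^2H^6\,\iota\,\bar\Gamma_n}{\epsilon^2}.$$
With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-solution after $2HTn$ episodes and $\mathrm{poly}(H,I,\log A,1/\epsilon)$ evaluations of $F$.

**Guarantees during learning.** Without constraints, exploration can be confined to near-optimal policies.

> **Algorithm 3: Phased elimination** ($I=0$)
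>
> Start with all actions active. In phase $j=1,2,\dots$:
>
> 1. Run Algorithm 1 with $n=2^j$, and put $b_h=H\sqrt\iota\,\sigma_{\mathcal E_h}$.
> 2. Set $\underline V_{H+1}=\overline V_{H+1}=0$ and compute backwards
> $$\underline Q_h=\mathrm{Trunc}_{[0,H+1-h]}\big(\mathrm{Fit}_{\mathcal E_h}[1,\underline V_{h+1}]-b_h\big),$$
> $$\overline Q_h=\max\Big\{\underline Q_h,\ \mathrm{Trunc}_{[0,H+1-h]}\big(\mathrm{Fit}_{\mathcal E_h}[1,\overline V_{h+1}]+b_h\big)\Big\},$$
> where $\underline V_h$ and $\overline V_h$ are the maxima over active actions.
> 3. Remove from $\mathcal A_h(s)$ every $a$ with $\overline Q_h(s,a)<\underline V_h(s)$.

Policies and active sets are evaluated only at states that occur in the data.

**Theorem 3 (Every episode).** Let $I=0$, $K\ge2$ and $\iota=\log(8AHTC_{\rm cov}K^2/\delta)$. Under Assumption 1, with probability at least $1-\delta$, for all $k\le K$ the policy $\pi_k$ played by Algorithm 3 in episode $k$ satisfies
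$$V^\star-V_0^{\pi_k}\le750H^3\sqrt{\frac{HT\iota\,\big(\Gamma_k+\log(8HTK/\delta)\big)}{k}}.$$

When initial states vary, we run all phases at once. Let $J=\lceil\log_2K\rceil$. Keep one initially empty *cell* for each batch of the first $J$ phases, so that each phase has $2HT$ cells. In every episode, the *interleaved algorithm* does the following.

1. It redoes the computations of Algorithm 3 with the current cells as batches and with $1/K$ in place of the truncation level $1/n$.
2. It draws phase $j$ with probability $p_j=2^j/(2^{J+1}-2)$, and then a uniform cell of that phase.
3. It plays that cell's policy and adds the transition from that cell's stage to the cell.

**Theorem 4 (Arbitrary initial states).** Let $I=0$, $K\ge2$ and $\iota=\log(8AHTC_{\rm cov}K^2)$. Under Assumption 1, for every sequence of initial states $s_1^1,\dots,s_1^K$ fixed in advance, the interleaved algorithm satisfies
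$$\mathbb E\sum_{k=1}^K\big(V^\star(s_1^k)-V_0^{\pi_k}(s_1^k)\big)\le CH^3\sqrt{HT\iota\,\Gamma_KK}.$$

## 4 Last-Iterate Convergence for Linear CMDPs

We state the structural assumption in a Hilbert space so that it also serves Section 5.

**Assumption 2 (Linear structure).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathcal H$ into a separable Hilbert space, with $\|\phi\|\le1$, and a known $B\ge1$ with the following property. Each $u_{i,h}$, and each $P_hg$ with $\|g\|_\infty\le1$, equals $\langle\phi,\theta\rangle$ for some $\|\theta\|\le B$.

A *linear CMDP* is the case $\mathcal H=\mathbb R^d$, $B=\sqrt d$. It includes the models of Jin et al. (2020) and Tran et al. (2026).

**Ridge oracle.** For inputs $x_j$ and labels $z_j$, set
$$\Sigma=B^{-2}\,\mathrm{Id}+\sum_j\phi(x_j)\otimes\phi(x_j),\qquad\mathrm{Fit}(x)=\Big\langle\phi(x),\Sigma^{-1}\sum_j\phi(x_j)z_j\Big\rangle,\qquad\sigma(x)=3\|\phi(x)\|_{\Sigma^{-1}}.$$
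The information gain is $\gamma_n=\max\{1,\sup\log\det(\mathrm{Id}+B^2\mathbf K)\}$, where the supremum runs over the Gram matrices $\mathbf K$ of $n$ inputs.

**Lemma 1 (Oracle certificate).** Under Assumption 2, the ridge oracle satisfies Assumption 1 with $\Gamma_n=18\gamma_n$. In a linear CMDP, one may take $\Gamma_n=18d\log(1+n)$ and $C_{\rm cov}=2d$.

**Theorem 5 (Linear CMDPs).** In a linear CMDP, each of the following holds with probability at least $1-\delta$. The running time is polynomial in $d,A,H,I$ and the number of episodes.

**(a)** Algorithm 2 returns an $\epsilon$-solution of the form $\pi_h(a\mid s)\propto\exp\langle\phi(s,a),\omega_h\rangle$, with $\omega_h\in\mathbb R^d$, after
$$\widetilde O\Big(\frac{(I+1)\,d\,H^8}{\epsilon^2}\Big)\quad\text{episodes.}$$

**(b)** Suppose some policy exceeds all thresholds by a known margin $\xi\in(0,H]$. Then $\widetilde O((I+1)dH^{10}/(\xi^2\epsilon^2))$ episodes give a policy of the same form that is $\epsilon$-optimal and exactly feasible.

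**(c)** If $I=0$, the policy of Algorithm 3 in each episode $k\le K$ is $\widetilde O(H^4\sqrt{d/k})$-optimal. Its regret is therefore $\widetilde O(H^4\sqrt{dK})$.

For arbitrary initial states fixed in advance, the interleaved algorithm attains the regret in (c) in expectation.

These rates are optimal in $d$, $\epsilon$ and $K$ up to logarithms. A tabular MDP with $S$ states is linear with $d=SA$. For $H\ge C\log S$, Domingues et al. (2021) prove lower bounds of $\Omega(SAH^3/\epsilon^2)$ episodes for small $\epsilon,\delta$, and of $\Omega(\sqrt{SAH^3K})$ regret for $K\ge SAH$.

## 5 Kernel Function Approximation and Continuous Actions

Let $\mathcal H$ now be a reproducing kernel Hilbert space (RKHS). If the signals have bounded RKHS norm, Assumption 2 holds, for instance, when $\mathcal S$ has finite volume and the transition densities $x\mapsto p_h(s'\mid x)$ have bounded RKHS norm. This is the transition model of Vakili (2024). We assume nothing about the smoothness of value functions or about the eigenfunctions of the kernel.

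**Assumption 3 (Continuous actions).** We have $\mathcal A\subseteq[-1,1]^p$, and $\|\phi(s,a)-\phi(s,a')\|\le L_0\|a-a'\|_\infty^\beta$ for known constants $L_0,\beta>0$.

**Theorem 6 (Kernel CMDPs).** Under Assumptions 2 and 3, run the algorithms on the finite action net of Appendix E. Each of the following holds with probability at least $1-\delta$.

**(a)** Algorithm 2 returns an $\epsilon$-solution within $K$ episodes as soon as
$$\frac K{\gamma_K}\ge\widetilde O\Big(\frac{pH^8(pH+I)}{\epsilon^2}\Big).$$
At each stage, the policy is the softmax of one function in $\mathcal H$.

**(b)** If $I=0$, the policy of Algorithm 3 in each episode $k\le K$ is $\widetilde O(pH^{9/2}\sqrt{\gamma_k/k})$-optimal. Its regret is
$$\widetilde O\big(pH^{9/2}\sqrt{\gamma_KK}\big).$$

For arbitrary initial states fixed in advance, the interleaved algorithm attains this regret in expectation. The running times are polynomial for fixed $p$ and $\beta$.

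Thus, if $\gamma_n=\widetilde O(n^\chi)$ with $\chi<1$ and the other parameters are fixed, the regret is $\widetilde O(K^{(1+\chi)/2})$ and the sample complexity is $\widetilde O(\epsilon^{-2/(1-\chi)})$. A bound of order $\gamma_K\sqrt K$ is sublinear only for $\chi<1/2$.

- **Matérn-$\nu$ kernels in dimension $D$** have $\chi=D/(2\nu+D)$ (Vakili et al., 2021). The resulting rates $K^{(\nu+D)/(2\nu+D)}$ and $\epsilon^{-2-D/\nu}$ match the bandit lower bounds (Scarlett et al., 2017; Cai and Scarlett, 2021).
- **ReLU neural tangent kernels on the sphere in $\mathbb R^D$** have $\chi=1-1/D$ (Kassraie and Krause, 2022). The regret is $\widetilde O(K^{1-1/(2D)})$, which is sublinear in every dimension.

## 6 Conclusion

Up to logarithms and powers of the horizon, linear and kernel MDPs can be learned at the rates of the corresponding bandits. The same holds for the final policy of a CMDP, which can be a single softmax actor.

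Several questions remain. Our powers of $H$ do not match the lower bounds. Under constraints, we control the returned policy but not the exploration episodes. Theorem 4 does not cover initial states that adapt to the learner. Finally, the neural result concerns the kernel limit and not the training of finite networks.

## Appendix A. Comprehensive Related Works

**Table A.** Online results for linear models, omitting logarithms. For regret bounds we list the number of episodes at which the average error reaches $\epsilon$. The first two rows use $d$ actor features and assume zero actor error.

| Work | Episodes | Constraints | Guarantee |
|---|---|---|---|
| Tran et al. (2026), on-policy | $d^3I^6H^{26}/(\xi\epsilon)^{10}$ | any number | final policy |
| Tran et al. (2026), off-policy | $d^3I^4H^{16}/(\xi\epsilon)^6$ | any number | final policy |
| Ghosh et al. (2024) | $d^3H^4/\epsilon^2$ | one | average; time exponential in $H$ |
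| Kitamura et al. (2025) | $d^5H^8/(\xi\epsilon)^2$ | one | average; always feasible, given a safe policy |
| Z. Zhou (2026) | $d^5H^4/\epsilon^2$ | one | average |
| He et al. (2023), leading term | $d^2H^3/\epsilon^2$ | none | average |
| **Theorem 5(a)** | $(I+1)dH^8/\epsilon^2$ | any number | final policy |
| **Theorem 5(c)** | $dH^8/\epsilon^2$ | none | every later episode |
| Lower bound (Domingues et al., 2021) | $dH^3/\epsilon^2$ | none | final policy |

**Single policies for CMDPs.** Lu et al. (2026) analyse regularised dual and primal-dual methods with log-linear policies. Their bounds count gradient evaluations and contain an approximation term. The actor-fitting step of Tran et al. (2026) follows the approach of Lin et al. (2026). Ghosh et al. (2024), Kitamura et al. (2025) and Z. Zhou (2026) search over one scalar multiplier. Algorithm 2 handles many multipliers because an approximate local minimum of the fitted dual suffices, although that dual need not be convex.

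**Dependence on the representation.** With a generative model and anchor states, linear dependence on $d$ is known (L. Yang and Wang, 2019). Vakili and Olkhovskaya (2023) obtain order-optimal regret for Matérn-type kernels by partitioning the domain, which requires the eigenvalues to shrink with the cell size. Kayal et al. (2025) obtain reward-free rates from confidence intervals for value functions in a ball of a second RKHS. We need neither property.

**Origins of the techniques.** The update in Algorithm 1 is the expectation-maximisation update of Dayan and Hinton (1997). It is also an analogue of the multiplicative algorithm for optimal design (Silvey et al., 1978). Cohen et al. (2019) telescoped the logarithms of design weights to obtain logarithmically many iterations. Proposition 1 carries that idea through stochastic transitions and optimistic critics.

On-policy optimistic evaluation with data split across stages is due to Q. Liu et al. (2023). Keeping a design independent of its outcomes goes back to Auer (2002). Shrinking uncertain values in place of truncating them follows Sherman et al. (2024) and Cassel and Rosenberg (2024). Action elimination is classical (Even-Dar et al., 2006), and J. Liu et al. (2024) connect it to guarantees for every episode.

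## Appendix B. Discussion of the Statistical Improvements

**Dimension.** The factor $d^3$ of Tran et al. (2026) is the product of $d$, from summing widths, and $d^2$, from covering the class of bonuses. The best unconstrained analyses reduce the second factor to $d$. In our analysis it becomes $T\iota$, the number of updates times the confidence parameter, which is polylogarithmic in $d$.

**Actions.** The $\Omega(d\sqrt{H^3K})$ lower bound of D. Zhou et al. (2021) uses exponentially many actions, so it does not conflict with Theorem 5. It shows that the dependence on $\log A$ cannot be removed. The bound of He et al. (2023) remains preferable for such action sets and for long horizons.

**States.** Our confidence intervals may fail at some states. We show only that no policy is likely to reach them, which costs $\log C_{\rm cov}$ in place of $\log|\mathcal S|$.

## Appendix C. Proofs for Section 3

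### C.1 Exceptional sets and escape probabilities

Suppose the sets $\mathcal Z_h$ are random and $\mathbb P(s\in\mathcal Z_h)\le q$ for each fixed $(s,h)$. Fubini's theorem gives
$$\mathbb E\,\zeta(\mathcal Z)\le C_{\rm cov}Hq.\tag{3}$$

For any $[0,1]$-valued $w$, dynamic programming gives $U(w)=U_1^w(s_1)$, where $U_{H+1}^w=0$ and
$$U_h^w(s)=\max_{a\in\mathcal A_h(s)}\big\{w_h+(1-w_h)P_hU_{h+1}^w\big\}(s,a).$$
For every active $\pi$ and every $h$,
$$\mathbb E_\pi U_h^w(s_h)\le U(w),\qquad U(\max\{w,\mathbf 1_{\mathcal Z}\})\le U(w)+\zeta(\mathcal Z).\tag{4}$$
For the first inequality, follow $\pi$ before stage $h$ and the maximising actions afterwards. Allowing escapes before stage $h$ can only increase the escape probability. The second holds because the two products agree on trajectories that avoid $\mathcal Z$.

### C.2 Exploration

**Proof of Proposition 1.** Let $\widehat G_h$ and $\widehat W_h$ be the pointwise geometric means over $t\in[T]$. For an active action, the updates telescope:
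$$1\ge\pi_h^{T+1}(a\mid s)\ge\frac1A\prod_{t=1}^T\frac{G_h^t(s,a)}{W_h^t(s)}.$$
Hence
$$\widehat W_h(s)\ge A^{-1/T}\max_{a\in\mathcal A_h(s)}\widehat G_h(s,a).\tag{5}$$

Fix $s\notin\mathcal Z_h$ and an active $a$. Consider the random vector in $\mathbb R_+^T$ that equals $(1,\dots,1)$ with probability $w_h(s,a)$, and otherwise equals $(W_{h+1}^t(s'))_t$ with $s'\sim P_h(\cdot\mid s,a)$. By (1), its mean is at most $(G_h^t(s,a))_t$ in every coordinate. The geometric mean is monotone and concave, so Jensen's inequality gives
$$\widehat G_h(s,a)\ge\big\{w_h+(1-w_h)P_h\widehat W_{h+1}\big\}(s,a).\tag{6}$$

Define $U_h^\circ$ by the same recursion as $U_h^w$, except that $U_h^\circ=0$ on $\mathcal Z_h$. Backward induction with (5) and (6) yields
$$\widehat W_h\ge A^{-(H+1-h)/T}\,U_h^\circ.$$
Moreover, if $a$ attains the maximum in $U_h^w(s)$, then
$$0\le(U_h^w-U_h^\circ)(s)\le\mathbf 1\{s\in\mathcal Z_h\}+P_h(U_{h+1}^w-U_{h+1}^\circ)(s,a).$$
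Unrolling gives $U(w)-U_1^\circ(s_1)\le\zeta(\mathcal Z)$, which completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal Z_h$ be the set of states $s$ such that, for some $t$ and $a$,
$$\big|\mathrm{Fit}_{\mathcal D_h^t}[0,W_{h+1}^t]-P_hW_{h+1}^t\big|(s,a)>\sqrt\iota\,\sigma_h^t(s,a).$$

*Confidence.* Condition on the earlier rounds, the inputs of round $t$, and its open batches at stages after $h$. Then $W_{h+1}^t$ is fixed, and the outcomes of $\mathcal D_h^t$ are independent stage-$h$ draws, since they come from separate episodes. Thus $\mathbb P(s\in\mathcal Z_h)\le2ATe^{-\iota}$. By (3) and Markov's inequality, $\zeta(\mathcal Z)\le1/n$ with probability at least $1-\delta/4$.

*Optimism.* Monotonicity of widths gives $w_h\le\sqrt\iota\,\sigma_h^t$. Outside $\mathcal Z_h$ we therefore have $G_h^t\ge\min\{1,P_hW_{h+1}^t+w_h\}$, which implies (1).

*Consistency.* At every state-action pair,
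$$G_h^t\le P_hW_{h+1}^t+3\sqrt\iota\min\{1,\sigma_h^t\}+\frac1n+\mathbf 1_{\mathcal Z_h}.$$
Unroll this under $\pi^t$. Proposition 1 and the inequality between geometric and arithmetic means give the deterministic bound
$$U(w)\le\frac{3e\sqrt\iota}{T}\sum_{t,h}\mathbb E_{\pi^t}\min\{1,\sigma_h^t(s_h,a_h)\}+\frac{eH}n+(1+e)\,\zeta(\mathcal Z).\tag{7}$$

*Widths.* Given the earlier rounds, the inputs $x_1,\dots,x_n$ of one batch are i.i.d. Put $v_j=\min\{1,\sigma_{\{x_1,\dots,x_{j-1}\}}(x_j)^2\}$, and let $\bar v_j$ be its conditional mean given the preceding inputs.

Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $\exp\sum_j(\bar v_j/2-v_j)$ has mean at most one. Hence $\sum_j\bar v_j\le2\bar\Gamma_n$ with probability at least $1-\delta/(8HT)$. By monotonicity, the width $\sigma$ of the full batch then satisfies $\mathbb E_{\pi^t}\min\{1,\sigma^2\}\le2\bar\Gamma_n/n$.

This holds for all $2HT$ batches with probability at least $1-\delta/4$. Each expectation in (7) is then at most $2\sqrt{\bar\Gamma_n/n}$. Therefore
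$$U(w)+\frac1n\le(8e+2)H\sqrt{\iota\bar\Gamma_n/n}\le\kappa.\qquad∎$$

Let $\mathscr F$ be generated by everything that Algorithm 1 reads. No sealed outcome affects a later episode of that algorithm. Consequently, **given $\mathscr F$, the sealed outcomes are independent draws at fixed inputs**.

### C.3 Proof of Theorem 2

Let $p_q$ be the softmax of $q/\tau$. The function $\mathrm{smax}$ vanishes at zero and is 1-Lipschitz in the sup norm. It also satisfies
$$\max_aq(a)-\tau\log A\le\mathrm{smax}(q)\le\langle p_q,q\rangle,\tag{8}$$
$$\mathrm{smax}(q+f)-\mathrm{smax}(q)\le\langle p_q,f\rangle+\frac{\|f\|_\infty^2}{2\tau}.\tag{9}$$
The upper bound in (8) follows from $\mathrm{smax}(q)=\langle p_q,q\rangle-\tau\,\mathrm{KL}(p_q\|\text{uniform})$. Inequality (9) is Hoeffding's lemma.

**Step 1: the confidence event.** Extend (2) to $\lambda=0$, for which $Q_h^0=V_h^0=0$. For a pair $\lambda,\lambda'\in\Lambda\cup\{0\}$, put $\mu=\lambda'-\lambda$, $\ell=\|\mu\|_1$ and $M_h=(H+1-h)\ell$. For the analysis only, define
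$$g_h=\mathrm{Trunc}_{[-M_h,M_h]}(V_h^{\lambda'}-V_h^\lambda),\qquad f_h=\mathrm{Fit}_{\mathcal E_h}[\mu,g_{h+1}],\qquad q_h=\mathbb B_h[\mu,g_{h+1}].$$
Then $|g_h|,|q_h|\le M_h$. Let $\mathcal Z_h$ now be the set of states at which $|f_h-q_h|>M_h\sqrt\iota\,\sigma_{\mathcal E_h}$ for some action and some pair. Set $\mathcal Z_{H+1}=\emptyset$.

Given $\mathscr F$, both $g_{h+1}$ and $\mathcal Z_{h+1}$ depend only on sealed outcomes of stages after $h$. There are at most $4(m+1)^{2I}$ pairs, so pointwise confidence gives
$$\mathbb P(s\in\mathcal Z_h\mid\mathscr F)\le8A(m+1)^{2I}e^{-\iota}=\frac{\delta}{4HTC_{\rm cov}n}.$$
With probability at least $1-\delta$, the following three events therefore hold together.

- We have $U(w)+1/n\le\kappa$. By Theorem 1, this fails with probability at most $\delta/2$.
- We have $\zeta(\mathcal Z)\le1/n$. By (3), this fails with probability at most $\delta/4$.
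- For every $h$, no next state in $\mathcal E_h$ lies in $\mathcal Z_{h+1}$. By independence and a union bound over $HTn$ states, this fails with probability at most $\delta/4$.

We work on their intersection. In particular, $s_1\notin\mathcal Z_1$.

**Step 2: stability.** We claim that, for every pair,
$$f_h=Q_h^{\lambda'}-Q_h^\lambda\ \text{ everywhere},\qquad g_h=V_h^{\lambda'}-V_h^\lambda\ \text{ outside }\mathcal Z_h.\tag{10}$$
The second identity is trivial at stage $H+1$. If it holds at stage $h+1$, then it holds at all next states in $\mathcal E_h$. Linearity of the fit then gives the first identity at stage $h$.

Now take $s\notin\mathcal Z_h$ and write $\bar w=\bar w_h(s)$. If $\bar w=1$, both values vanish. Otherwise, for all $a$,
$$|f_h-q_h|(s,a)\le M_h\bar w,\qquad|f_h(s,a)|\le(1+\bar w)M_h.\tag{11}$$
Hence $|V_h^{\lambda'}-V_h^\lambda|(s)\le(1-\bar w)(1+\bar w)M_h\le M_h$. The truncation is inactive, which proves (10).

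**Step 3: values and slopes of the fitted dual.** Put $e_h=\bar w_h+\mathbf 1_{\mathcal Z_h}$. We have $\bar w_h\le U_h^w$, and the choice of $n$ gives $H^2\kappa\le\alpha$. By (4), every policy satisfies
$$\sum_h\mathbb E_\pi e_h(s_h)\le H\kappa\le\alpha/H.\tag{12}$$

For the pair $(0,\lambda)$ with $\lambda\in\Lambda$, we have $\ell=1$ and, at every state,
$$\max_aq_h(s,a)-\tau\log A-2He_h(s)\ \le\ g_h(s)\ \le\ \langle\pi_h^\lambda(\cdot\mid s),q_h(s,\cdot)\rangle+2He_h(s).$$
If $e_h(s)\ge1$, this follows from $|g_h|,|q_h|\le H$. Otherwise it follows from (8), (10) and (11): replacing $f_h$ by $q_h$ costs $H\bar w$, and removing the factor $1-\bar w$ costs another $H\bar w$.

Unroll the left inequality under any $\pi$ and the right inequality under $\pi^\lambda$. By (12),
$$\lambda^\top\mathbf V^\pi-3\alpha\le F(\lambda)\le\lambda^\top\mathbf V^{\pi^\lambda}+2\alpha.\tag{13}$$

For a pair $\lambda,\lambda'\in\Lambda$, the same two cases apply. Using (9) and $|f_h|\le2H\ell$ in the second case, we get
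$$g_h(s)\le\langle\pi_h^\lambda(\cdot\mid s),q_h(s,\cdot)\rangle+2H\ell\,e_h(s)+\frac{2H^2\ell^2}\tau.$$
For neighbours, $\ell=2\eta$. Unrolling under $\pi^\lambda$ yields
$$F(\lambda')-F(\lambda)\le(\lambda'-\lambda)^\top\mathbf V^{\pi^\lambda}+4\alpha\eta+\frac{8H^3\eta^2}\tau\le(\lambda'-\lambda)^\top\mathbf V^{\pi^\lambda}+5\alpha\eta.\tag{14}$$

**Step 4: the last iterate.** If $c_0\le V^\star$, applying (13) to feasible policies with reward approaching $V^\star$ gives $L(\lambda)\ge-3\alpha$ for all $\lambda\in\Lambda$. Since $0\le V^\star\le H$, the algorithm stops with
$$c_0\ge V^\star-\alpha,\qquad L(\lambda)\ge-3\alpha.$$

Write $z_i=V_i^{\pi^\lambda}-c_i$ for the returned $\lambda$ and $0\le i\le I$. If $\lambda_j>0$, moving mass $\eta$ from $j$ to another coordinate $i$ lowers $L$ by at most $\alpha\eta$. By (14), $z_i\ge z_j-6\alpha$. Averaging over $j\sim\lambda$ and using (13),
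$$z_i\ge\lambda^\top z-6\alpha\ge L(\lambda)-8\alpha\ge-11\alpha\qquad\text{for all }i.$$
Thus $\pi^\lambda$ is a $12\alpha$-solution, and $12\alpha=\epsilon$.

Finally, $|F|\le H$ by (10), so $|L|\le2H$. There are at most $H/\alpha+2$ levels $c_0$, at most $4H/(\alpha\eta)$ moves per level, and at most $(I+1)^2$ neighbours to inspect per move. ∎

### C.4 Proof of Theorem 3

Consider one phase. Let $\mathcal Z_h'$ be the set of states where, for some action, one of the two fits in Algorithm 3 differs from its backup by more than $b_h$. Put $\zeta'=\zeta(\mathcal Z')$. Given $\mathscr F$, the targets depend only on sealed outcomes of later stages. By (3),
$$\mathbb E\,\zeta'\le4AHC_{\rm cov}e^{-\iota}.\tag{15}$$

**Lemma 2 (One elimination step).** Let $v$ and $v^+$ be the best values of policies that are active before and after the elimination. Then $v^+\ge v-2H\zeta'$. Moreover, every policy $\pi$ that is active after the elimination satisfies
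$$V_0^\pi\ge v-10H^2\big(U(w)+\zeta'\big)-H\zeta'.$$

*Proof.* Consider an auxiliary problem on the old active sets. On reaching $s\in\mathcal Z_h'$, the agent chooses $a$, receives $\underline Q_h(s,a)\in[0,H+1-h]$, and stops. The auxiliary and true values of any policy differ by at most $H\zeta'$.

Let $\widetilde Q_h$ be the optimal auxiliary action values. On $\mathcal Z_h'$ we have $\underline Q_h=\widetilde Q_h\le\overline Q_h$. Outside $\mathcal Z_h'$ we have $\underline Q_h\le\mathbb B_h[1,\underline V_{h+1}]$ and $\overline Q_h\ge\mathbb B_h[1,\overline V_{h+1}]$. Backward induction gives $\underline Q_h\le\widetilde Q_h\le\overline Q_h$ everywhere.

Every maximiser of $\widetilde Q_h(s,\cdot)$ therefore survives. This proves $v^+\ge v-2H\zeta'$. It also shows that
$$v\le\overline V_1(s_1)+H\zeta'.\tag{16}$$

Let $\Delta_h(s)\in[0,H]$ be the maximum of $\overline Q_h-\underline Q_h$ over the old active actions, and put $w'=\max\{w,\mathbf 1_{\mathcal Z'}\}$. Where $w_h'<1$,
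$$\overline Q_h-\underline Q_h\le4Hw_h'+P_h\Delta_{h+1}\le5Hw_h'+(1-w_h')P_h\Delta_{h+1}.$$
The outer inequality is trivial where $w_h'=1$. By induction, $\Delta_h\le5HU_h^{w'}$.

For a surviving action $a$, we now have
$$\underline V_h(s)\le\mathbb B_h[1,\underline V_{h+1}](s,a)+5HU_h^{w'}(s).$$
Outside $\mathcal Z_h'$, this follows from $\underline V_h\le\overline Q_h\le\underline Q_h+\Delta_h$. On $\mathcal Z_h'$, it follows from $U_h^{w'}=1$.

Unrolling under $\pi$ and using (4) gives $\underline V_1(s_1)\le V_0^\pi+5H^2U(w')$. We also have $\overline V_1(s_1)\le\underline V_1(s_1)+5HU(w')$ and $U(w')\le U(w)+\zeta'$. Combining these with (16) proves the lemma. ∎

At most $K$ phases are completed, and each has $n_j=2^j\le K$. In each of them, condition on the past, apply Theorem 1 with $\delta/K$ in place of $\delta$, and apply Markov's inequality to (15). With probability at least $1-\delta$, every completed phase has $\zeta'\le1/K$ and $U(w)+\zeta'\le\kappa_j$, where $\kappa_j$ is the bound of Theorem 1 for that phase.

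If episode $k$ lies in phase $j+1\ge2$, Lemma 2 gives
$$V^\star-V_0^{\pi_k}\le10H^2\kappa_j+\frac{2Hj}K\le11H^2\kappa_j,$$
because $j/K\le j/2^j\le2/\sqrt{n_j}$. Since $k/(8HT)\le n_j\le k$ and $11\cdot24\sqrt8<750$, the stated bound follows. In phase 1 we have $k\le4HT$, and the bound exceeds $H$. ∎

### C.5 Proof of Theorem 4

**Independence.** Condition on the cells drawn in all $K$ episodes. At any time, the policy of round $t$ of phase $j$ depends only on two sources:

- the cells of earlier phases;
- the inputs and open outcomes of earlier rounds of phase $j$.

The initial states are fixed, and each trajectory is determined by its initial state, its policy and its own independent randomness. We may therefore generate the whole interaction in order of $(j,t)$, instead of in order of time, without changing its law.

In that order, every regression has the conditional independence used in Appendices C.2 and C.4. Fix an episode $k$, and define $\zeta$ using the measures $\rho_h$ for $s_1^k$. By (3) and (15), the exceptional sets computed before episode $k$ satisfy $\mathbb E\,\zeta(\mathcal Z)\le K^{-2}$ and $\mathbb E\,\zeta'\le K^{-2}$ in each phase.

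**One episode.** We now drop the conditioning. For a cell $c$ of stage $h$, let $\varphi_{k,c}$ be the expectation of $\min\{1,\sigma_c(s_h,a_h)\}$ under that cell's policy started at $s_1^k$. Both the width and the policy are those computed before episode $k$.

Inequality (7), with $1/K$ in place of $1/n$, and Lemma 2 are deterministic. The cell of episode $k$ is drawn independently of the past. Hence the expected regret of episode $k$ is at most
$$Hp_1+C\sum_{j<J}p_{j+1}\Big(\frac{H^2\sqrt\iota}T\sum_{c\text{ in phase }j}\mathbb E\,\varphi_{k,c}+\frac{H^3}K\Big).\tag{17}$$

**Summation.** A cell of phase $j$ is drawn with probability $p_j/(2HT)$. Jensen's inequality and the second condition of Assumption 1 give
$$\frac{p_j}{2HT}\sum_k\mathbb E\,\varphi_{k,c}^2\le\Gamma_K,\qquad\text{so}\qquad\sum_k\mathbb E\,\varphi_{k,c}\le\sqrt{\frac{2HTK\Gamma_K}{p_j}}.$$
Sum (17) over $k$. Each phase has $2HT$ cells, and we have $p_1\le2/K$, $p_{j+1}=2p_j$ and $\sum_j\sqrt{p_j}\le4$. The total is at most $CH^3\sqrt{HT\iota\,\Gamma_KK}$. ∎

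## Appendix D. Proofs for Section 4

**Proof of Lemma 1.** Linearity of the fit and monotonicity of the width are immediate.

*Confidence.* By Assumption 2, $\mathbb B_h[\mu,g]=\langle\phi,\theta\rangle$ with $\|\theta\|\le BM$. The label errors $\varepsilon_j$ are independent and centred. They are $M$-sub-Gaussian, because sub-Gaussian parameters add even for dependent summands. With $a_j=\langle\phi(x),\Sigma^{-1}\phi(x_j)\rangle$,
$$\mathrm{Fit}(x)-\langle\phi(x),\theta\rangle=\sum_ja_j\varepsilon_j-B^{-2}\langle\phi(x),\Sigma^{-1}\theta\rangle.$$
Since $\|\theta\|_{\Sigma^{-1}}\le B^2M$, the last term is at most $M\|\phi(x)\|_{\Sigma^{-1}}$ in absolute value. Since $\sum_ja_j^2\le\|\phi(x)\|_{\Sigma^{-1}}^2$, the sum is at most $M\sqrt{2\iota}\,\|\phi(x)\|_{\Sigma^{-1}}$ in absolute value with probability at least $1-2e^{-\iota}$. Finally, $1+\sqrt{2\iota}\le3\sqrt\iota$.

*Widths.* Let $\Sigma_j$ use the first $j$ inputs. We have $\min\{1,9v\}\le18\log(1+v)$ for $v\ge0$, and
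$$\sum_{j=1}^n\log\big(1+\|\phi(x_j)\|^2_{\Sigma_{j-1}^{-1}}\big)=\log\det(\mathrm{Id}+B^2\mathbf K).$$
This gives $\Gamma_n=18\gamma_n$. In a linear CMDP, the determinant equals that of a positive definite $d\times d$ matrix of trace at most $d(1+n)$. It is therefore at most $(1+n)^d$.

*Coverability.* We use a barycentric spanner. Among bases of the feature span made of feature vectors, choose $\phi(x_1),\dots,\phi(x_{d'})$ with absolute determinant at least half the supremum. By Cramer's rule, every $\phi(x)$ is a combination of these with coefficients in $[-2,2]$.

Assumption 2 with $g=\mathbf 1_Z$ gives $P_h(Z\mid x)\le2\sum_jP_h(Z\mid x_j)$. Take $\rho_{h+1}$ to be the average of the laws $P_h(\cdot\mid x_j)$, and $\rho_1$ to be the point mass at the initial state. Then $C_{\rm cov}=2d$ is valid. ∎

**Proof of Theorem 5.** For (a), Lemma 1 gives $\iota=\widetilde O(I+1)$ and $\bar\Gamma_n=\widetilde O(d)$ in Theorem 2. Both depend on $n$ only logarithmically, so $n=\widetilde O((I+1)dH^6/\epsilon^2)$ suffices. Multiplying by $2HT=\widetilde O(H^2)$ gives the episode count. Each $Q_h^\lambda$ is linear in $\phi$, so $\pi^\lambda$ is log-linear.

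For (b), apply (a) with accuracy $\epsilon'=\epsilon\xi/(2H)$ and thresholds $c_i+\epsilon'$. The set of value vectors of Markov policies is convex (Altman, 1999). Giving weight $\epsilon'/\xi$ to the strictly feasible policy shows that the tightened problem has value at least $V^\star-\epsilon/2$. An $\epsilon'$-solution of it is thus feasible and $\epsilon$-optimal for the original problem.

Part (c) and the final claim follow from Theorems 3 and 4 with $\iota=\widetilde O(1)$.

For the running time, an exploration policy is a product of at most $T$ stored critic ratios, and an active set is determined by $O(\log K)$ stored pairs of critics. Each critic is specified by $O(1)$ vectors and $d\times d$ matrices. Every step therefore takes polynomially many arithmetic operations. ∎

## Appendix E. Proofs for Section 5

**Proof of Theorem 6.** For $\varsigma>0$, let $\mathcal A'\subseteq\mathcal A$ be a maximal $(\varsigma/L_0)^{1/\beta}$-separated set in the sup norm. Then
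$$\log|\mathcal A'|\le p\log\big(2+2(L_0/\varsigma)^{1/\beta}\big),$$
and rounding an action to $\mathcal A'$ changes its feature by at most $\varsigma$.

Given a policy $\pi$, let $\pi'$ round its actions. By Assumption 2, each action-value function of $\pi$ has a coefficient vector of norm at most $BH$. The performance-difference identity gives
$$|V_i^\pi-V_i^{\pi'}|\le BH^2\varsigma\qquad\text{for }0\le i\le I.\tag{18}$$

For (a), take $\varsigma=\epsilon/(2BH^2)$. Run Algorithm 2 on $\mathcal A'$ with accuracy $\epsilon/2$ and thresholds $\max\{0,c_i-\epsilon/2\}$. By (18), this problem is feasible and has value at least $V^\star-\epsilon/2$. Any $\epsilon/2$-solution of it is an $\epsilon$-solution of the original problem.

With $C_{\rm cov}=|\mathcal A'|^H$, we have $T=\widetilde O(pH)$ and $\iota=\widetilde O(pH+I)$. Take $n=\lfloor K/(2HT)\rfloor$. Since $\Gamma_n\le18\gamma_K$, the stated condition on $K$ implies the condition of Theorem 2.

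For (b) and the interleaved algorithm, take $\varsigma=1/(BH^2K)$. By (18), rounding costs at most $1/K$ per episode. Theorems 3 and 4 with $T,\iota=\widetilde O(pH)$ give the stated bounds.

Finally, let $\mathbf k(x)=(\langle\phi(x),\phi(x_j)\rangle)_j$ and $\mathbf R=(\mathbf K+B^{-2}\mathrm{Id})^{-1}$. Then
$$\mathrm{Fit}(x)=\mathbf k(x)^\top\mathbf Rz,\qquad\sigma(x)^2=9B^2\big(\|\phi(x)\|^2-\mathbf k(x)^\top\mathbf R\,\mathbf k(x)\big).$$
All computations use only kernel evaluations and take time polynomial in $I$, $|\mathcal A'|$ and the number of episodes. ∎
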